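# The Resolution Limit of Multiscale Trend Inference with Linear Time Series Errors of Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_t=m(t/T)+\varepsilon_t$, multiscale tests report intervals on which the trend $m$ has an increase or a decrease. We determine how short these intervals can be if they are to cover almost all of $\{m'\ne0\}$ while fewer than $T^\kappa$ of them are false. The error guarantee is asymptotic. It must hold uniformly over trends with slope at most $\log T$ and over linear error processes with twelve moments whose coefficients are summable with weight $|j|^\tau$. For $\kappa<1/6$ and every continuously differentiable trend, the shortest length at $u$ is asymptotically $\{2(1-6\kappa)\sigma^2\log T/(Tm'(u)^2)\}^{1/3}$, where $\sigma^2$ is the long-run error variance. For $\kappa\ge1/6$ and every trend with a $\frac12$-Hölder derivative, we find the exact exponent of the shortest length. It exceeds $1/3$ as soon as $\kappa>1/6$, depends on how accurately $\sigma^2$ can be estimated, and passes through infinitely many phases as $\tau\downarrow0$. The lower bounds hold at each individual trend, for Gaussian errors with positive spectral density in the interior of the error class.

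## 1 Introduction

A statement that temperatures rose at some time within a century says much less than the same statement for each of its decades. The value of a method for finding increases of a trend therefore depends on its resolution, that is, on how short the reported intervals are. This paper asks what the best possible resolution is when the dependence of the errors is unknown.

We work with the model
$$Y_t=m(t/T)+\varepsilon_t,\qquad 1\le t\le T. \tag{1.1}$$
Khismatullina and Vogt (2020), henceforth KV, construct a multiscale test for this model. With asymptotic confidence $1-\alpha$, every interval that it flags as increasing contains a point where $m'>0$, and likewise for decreases. They propose the union of the minimal flagged intervals as an estimate of $\mathcal R=\{u:m'(u)\ne0\}$. They also study estimators of the long-run error variance $\sigma^2$, although their test needs only logarithmic accuracy in $\sigma^2$.

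We allow fewer than $T^\kappa$ false intervals, so that $\kappa=0$ is the familywise guarantee of KV. The guarantee must hold for all trends with slope at most $\log T$ and for a class of linear errors indexed by a decay parameter $\tau>0$. We then ask for the shortest intervals that cover almost all of $\mathcal R$ at a given trend. There are two regimes, and in both the lower bound is proved at Gaussian errors.

* **If $\kappa<1/6$**, we obtain the shortest length with its exact constant at every continuously differentiable trend (Theorem 3.1). It does not depend on $\tau$. At $\kappa=0$, the intervals of KV are longer by a factor of at least $4^{1/3}$, which amounts to a factor of four in sample size (Proposition 3.3).
* **If $\kappa>1/6$** and $m'$ is $\frac12$-Hölder, the shortest length is polynomially smaller than $T^{-1/3}$, although each single interval then has a vanishing signal-to-noise ratio. We obtain the exponent for all $\kappa<1$ and $\tau>0$ (Theorem 3.2). It depends on $\tau$ only through the rate at which $\sigma^2$ can be estimated.

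The second result is the main one. It connects the two halves of KV's paper: beyond the cube-root scale, accuracy in the long-run variance buys resolution, at an exchange rate that we compute.

Multiscale inference on shape goes back to Chaudhuri and Marron (1999) and Dümbgen and Spokoiny (2001). The latter paper and Dümbgen and Walther (2008) prove sharp optimality for detecting a feature of unknown location in the worst case. For dependent data, Enikeeva et al. (2020) find the detection boundary for a bump when the covariance is known. Köhne and Mies (2025) remove the minimal bandwidth for sub-Gaussian errors, and Bastian and Dette (2025) treat relevant changes. Zhao and Kaplan (2026) give familywise inference on where a function is monotone. These works do not determine how finely the regions of increase of a given trend can be resolved.

Several of our tools are borrowed. The error criterion is the $k$-familywise error rate of Lehmann and Romano (2005). Bounding false discoveries by statistics of the wrong sign is the idea of Barber and Candès (2015), Janson and Su (2016) and Duan et al. (2020), and our rule for $\kappa=0$ is of this type. When $\sigma^2$ can be estimated well, our second rule is in essence a confidence ball as in Li (1989) and Baraud (2004). Sparse mixtures as a source of lower bounds come from Ingster (1997) and Baraud (2002). Unbiased estimation of smooth functionals combined with moment matching comes from Lepski et al. (1999) and Cai and Low (2011). Wang et al. (2008) showed how a rough mean can imitate noise. Closest in technique are Carpentier and Verzelen (2019), who test sparsity in a Gaussian sequence with known or unknown variance, and Brennan et al. (2020), who bound the number of non-null effects. To our knowledge, the full trade-off between resolution, error budget and unknown dependence is new.

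Section 2 states the problem. Section 3 contains the procedures and the main theorems, and Section 4 treats the long-run variance. All proofs are in the Supplement. The results are asymptotic, and the rules have not been tuned for small samples.

## 2 The model

The trend in (1.1) belongs to
$$\mathcal M_T=\{m\in C^1[0,1]:\ \sup|m'|\le\log T\}.$$
Every fixed continuously differentiable trend lies in $\mathcal M_T$ for large $T$.

Fix $\tau>0$ and a constant $A$ larger than the twelfth moment of $N(0,1)$. The class $\mathcal E_\tau$ consists of the error processes with the following properties.

**(A1)** $\varepsilon_t=\sum_{j\in\mathbb Z}c_j\eta_{t-j}$, where the $\eta_t$ are i.i.d. with mean $0$, variance $1$ and $E\eta_t^{12}\le A$.

**(A2)** $\|c\|_\tau:=\sum_j(1+|j|)^\tau|c_j|\le A$ and $\sigma:=|\sum_jc_j|\ge1/A$.

We call $F(\lambda)=|\sum_jc_je^{ij\lambda}|^2$ the spectrum, so that $F(0)=\sigma^2$ is the long-run variance. A member of $\mathcal E_\tau$ is *regular* if it is Gaussian, both inequalities in (A2) are strict, and $F$ has no zeros. Standard Gaussian white noise is regular. So is any causal Gaussian AR($p$) process if $A$ is large enough.

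A *claim* is a pair $(I,s)$ of an interval $I\subset[0,1]$ and a sign $s$. It is *true* if $sm'(v)>0$ for some $v\in I$. A *procedure* returns a finite set $\Pi_T$ of claims and may be randomized. Let $V_T$ be the number of false claims, and let $k=\lceil T^\kappa\rceil$ with $0\le\kappa<1$. Given $\alpha\in(0,1)$, the procedure is *valid* if
$$\limsup_{T\to\infty}\ \sup_{m\in\mathcal M_T,\ \varepsilon\in\mathcal E_\tau}P(V_T\ge k)\le\alpha. \tag{2.1}$$
It is *strongly valid* if the left-hand side is zero.

Now fix a trend $m$ and an error process. For a positive function $\ell=\ell_T$ on $\mathcal R$, put
$$\mathcal C_T(\ell)=\{u\in\mathcal R:\ \text{some }(I,s)\in\Pi_T\text{ has }u\in I,\ |I|\le\ell(u),\ s=\operatorname{sign}m'(u)\},$$
where $|\cdot|$ is Lebesgue measure. The procedure *attains* the resolution $\ell$ if $|\mathcal R\setminus\mathcal C_T(\ell)|\to0$ in probability. It *misses* $\ell$ if
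$$\limsup_{T\to\infty}P(|\mathcal C_T(\ell)|\ge c)\le\alpha\quad\text{for every }c>0.$$
The bound $\alpha$ cannot be lowered, because a valid procedure may guess with probability $\alpha$.

## 3 The multiscale procedure

Throughout, let
$$r=\min\Big\{\frac{2\tau}{3+\tau},\frac15\Big\}. \tag{3.1}$$
Section 4 gives an estimator with $\hat\sigma^2=\sigma^2+O_p(T^{-r}\log^2T)$, uniformly over $\mathcal M_T$ and $\mathcal E_\tau$.

### 3.1 Construction of the statistics

For a window size $N\ge2$ and $1\le i\le T/N$, define
$$I_{N,i}=\Big[\frac{(i-1)N+1}T,\frac{iN}T\Big],\qquad S_{N,i}=\sum_{j=1}^Nw_jY_{(i-1)N+j},\qquad w_j=\frac{j-(N+1)/2}{\omega_N},$$
where $\omega_N^2=N(N^2-1)/12$. The weights have sum zero and Euclidean norm one. Their tail sums are non-negative and add up to $\omega_N$. Summation by parts therefore gives
$$\mu_{N,i}:=ES_{N,i}=\frac{\omega_N}T\,m'(v)\quad\text{for some }v\in I_{N,i}. \tag{3.2}$$
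In particular, a false claim $(I_{N,i},s)$ has $s\mu_{N,i}\le0$. We omit $N$ when it is clear.

### 3.2 The test procedure

Both rules below first check, from many windows together, that few windows can have a slope of the wrong sign. They then make claims on evidence that would be too weak for one window alone.

**Rule A, for $\kappa<1/6$.** Fix $\delta\in(0,1)$ and put
$$z^2=(\tfrac16-\kappa)\log T,\qquad d=(1+3\delta)z,\qquad K=\lceil\delta z^2/50\rceil,\qquad W=e^{\delta z^2/5}.$$
Choose a constant $\zeta\in(0,\delta/2)$ so small that $(3\zeta)^{2K}\le1/T$. This is possible because $K$ is at least a constant times $\log T$. With $\psi(y)=(1-|y+z|)_+$, define
$$g(y)=\sum_{j=0}^{2K}\binom{2K}j(-e)^j\,\psi\Big(y+\frac jd\Big)\exp\Big(-\frac{jy}d-\frac{j^2}{2d^2}\Big).$$
Let $\iota=\log^{-2}T$, and let $\tilde\sigma$ be the largest integer power of $1+\iota$ not exceeding $\hat\sigma/(1+\iota)$. If $\hat\sigma=0$, no claims are made.

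Cut $[0,1]$ into $\lceil\log T\rceil$ equal stretches. A *group* is specified by a stretch, a sign $s$, and a size $N\in[T^{2/3},T^{2/3}\log T]$ of the form $\lfloor(1+\zeta)^l\rfloor$ with integer $l$. It consists of the windows of size $N$ inside the stretch, with statistics $X_i=sS_{N,i}/\tilde\sigma$. The group *passes* if
$$\#\{i:X_i\le-z+2\}\le k^2\qquad\text{and}\qquad\sum_ig(X_i)\le W^2k. \tag{3.3}$$
In each passing group, claim $(I_{N,i},s)$ whenever $X_i>(1+2\delta)z$.

**Rule B, for $\kappa>1/6$.** The parameters are an exponent $a\in(1/3,2/5)$ and an integer $J\ge1$. Put
$$N=\lfloor T^{1-a}\rfloor,\qquad n=\lfloor T/N\rfloor,\qquad M=\lfloor\sqrt n\rfloor,\qquad d=T^{-(3a-1)/2}.$$
Divide the first $M^2$ windows into $M$ groups of $M$ consecutive windows. Let
$$H(y;v)=\sum_{l=0}^J\binom{2J}{2l}(2l-1)!!\,(-v)^ly^{2J-2l}$$
be the Hermite polynomial of degree $2J$ with variance parameter $v$, and set
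$$Q(v)=\frac1M\sum_{\text{groups}}\ \sum_{i\ne j\text{ in the group}}H\Big(\frac{S_i-S_j}{\sqrt2};v\Big).$$
If $Q(\hat\sigma^2)>k(d/\log^2T)^{2J}$, make no claims. Otherwise, take each group whose average $\bar S$ satisfies $|\bar S|\ge2d/\log T$, and claim all its windows with the sign of $\bar S$.

Neither rule uses $m$, $A$ or the error law.

### 3.3 Theoretical properties

**Theorem 3.1.** *Let $\tau>0$, $0\le\kappa<1/6$ and $\delta\in(0,1)$. Put*
$$\ell_\kappa(u)=\Big\{\frac{2(1-6\kappa)\,\sigma^2\log T}{T\,m'(u)^2}\Big\}^{1/3}.$$

*(a) Rule A is strongly valid. It attains $(1+4\delta)\ell_\kappa$ at every $m\in C^1[0,1]$ and every error process in $\mathcal E_\tau$.*

*(b) Every valid procedure misses $(1-\delta)\ell_\kappa$ at every $m\in C^1[0,1]$ and every regular error process.*

**Theorem 3.2.** *Let $\tau>0$ and $1/6\le\kappa<1$. With $r$ from (3.1), put*
$$a^*(\kappa,\tau)=\max_{J=0,1,2,\dots}\ \min\Big\{\frac{\kappa+J(1+r)}{3J+1},\ \frac{\kappa+J}{3J+1/2}\Big\}. \tag{3.4}$$

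*(a) If $a<a^*$, there is a strongly valid procedure that attains $T^{-a}$ at every $m$ with a $\frac12$-Hölder derivative and every error process in $\mathcal E_\tau$.*

*(b) If $a>a^*$, every valid procedure misses $T^{-a}$ at every $m\in C^1[0,1]$ and every regular error process.*

The first entry in (3.4) is a weighted mean of $\kappa$ and $(1+r)/3$. The second is a weighted mean of $2\kappa$ and $1/3$. Hence the maximum is attained, and
$$\begin{aligned}
&a^*=\tfrac13&&\text{if }\kappa=\tfrac16,\\
&\max\{\tfrac13,\kappa\}<a^*<\tfrac{1+r}3&&\text{if }\tfrac16<\kappa<\tfrac{1+r}3,\\
&a^*=\kappa&&\text{if }\kappa\ge\tfrac{1+r}3.
\end{aligned}\tag{3.5}$$
In the middle range, the false claims form a polynomially small fraction of all claims. In the last range, the exponent is that of guessing. Informative inference thus ends at the exponent $(1+r)/3=\min\{(1+\tau)/(3+\tau),2/5\}$.

**Remark 3.1 (the price of unknown dependence).** For $1/6<\kappa<2/5$,
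$$a^*\le\frac{2(1+\kappa)}7,\quad\text{with equality if and only if}\quad\tau\ge\frac{3(1+\kappa)}{13-\kappa}.$$
For $\tau\ge1/3$, the proof of Theorem 3.2(b) uses validity only at the true error law. The exponent $2(1+\kappa)/7$ is therefore optimal even for known Gaussian AR($p$) errors. Theorem 3.1(b) also holds when the error law is known.

For smaller $\tau$, higher orders $J$ take over. For example, $\tau=1/5$ gives
$$a^*=\frac{2(\kappa+2)}{13}\ \text{ on }\Big[\frac16,\frac{11}{40}\Big],\qquad a^*=\frac{8\kappa+9}{32}\ \text{ on }\Big[\frac{11}{40},\frac38\Big].$$
If $1/(6r)$ is not an integer, the maximizer just to the right of $\kappa=1/6$ is $J=\lceil1/(6r)\rceil$. So every order $J\ge1$ occurs for some $\tau$. Part (b) applies when the errors happen to be white noise, so this loss cannot be avoided by adapting to the true dependence.

We outline the reason for (3.4). At length $\ell$ there are $n\approx1/\ell$ windows, each with standardized slope of order $d=(T\ell^3)^{1/2}$. Reversing the slope in $k$ windows adds about $kd^{2J}$ to the sum of the $2J$-th powers of the centred slopes. The statistic $Q$ estimates such a sum with random error $\sqrt n$. An error $\rho=T^{-r}$ in the variance costs only a further $n\rho^J$. This suggests that the number of reversed windows that can go unnoticed is
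$$\min_J\ \frac{\sqrt n+n\rho^J}{d^{2J}},$$
and equating this to $k$ gives (3.4). For the lower bound, we move variance $\rho$ from the errors into a rough Gaussian trend. We then alter the law of this trend so that it contains rare reversals but keeps its low moments.

The next result compares Theorem 3.1 with the test of KV, whose claims are the intervals in their sets $\Pi_T^+$ and $\Pi_T^-$.

**Proposition 3.3.** *Assume the conditions of Theorem 3.1 of KV and $\sigma^2>0$. Suppose that their grid contains, for each $T$, a bandwidth of at least a fixed $h_0>0$. Then their test satisfies $|\mathcal C_T((1-\delta)4^{1/3}\ell_0)|\to0$ in probability, for every $m\in C^1[0,1]$ and $\delta\in(0,1)$.*

**Remark 3.2 (nonlinear errors).** Parts (a) of both theorems also hold, with $r=1/5$ and validity uniform over $\mathcal M_T$, for each fixed process satisfying conditions (C1)–(C3) of KV with $q=12$ and $\sigma^2>0$. For such a process, Berkes et al. (2014) give the coupling in Lemma S.1 with Gaussian white noise, and the proofs use nothing else about the errors. Since our rules are strongly valid, their claims can be added to those of KV without raising the asymptotic error probability.

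## 4 Estimation of the long-run error variance

We use a difference-based estimator; see Hall and Van Keilegom (2003), KV and Chan (2022) for this approach. With $B=\lfloor T^{(2-r)/3}\rfloor$, put
$$\hat\sigma^2=\frac1{\lfloor T/B\rfloor}\sum_iS_{B,i}^2.$$

**Proposition 4.1.** *(a) Uniformly over $\mathcal M_T$ and $\mathcal E_\tau$, we have $\hat\sigma^2=\sigma^2+O_p(T^{-r}\log^2T)$.*

*(b) If $\tau\le1/3$ and $r_1>r$, no estimator of $\sigma^2$ has error $O_p(T^{-r_1})$ uniformly over these classes.*

Thus $r$ is the minimax exponent for estimating $\sigma^2$ throughout the range in which $\tau$ affects (3.4).

---

# Supplement

## S.1 Proofs of the results from Section 3

The letter $C$ denotes constants that may change from line to line, and inequalities are asserted for large $T$. We write $\varphi$ for the standard normal density, $Z,Z',Z_i$ for independent standard normal variables, $\|\cdot\|$ for the Euclidean norm and $\Delta$ for the first difference. In proofs of validity, all bounds are uniform over $\mathcal M_T$ and $\mathcal E_\tau$.

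For the upper bounds, including Lemmas S.1 and S.2, we assume $\tau\le1/3$. This loses nothing, since larger $\tau$ gives a smaller class and the same $r$. Proposition 4.1(a) is proved in Section S.2 from these two lemmas alone.

### Auxiliary results using strong approximation

**Lemma S.1.** *A process in $\mathcal E_\tau$ can be coupled with the Gaussian process $\varepsilon^G$ having the same coefficients so that*
$$\max_{t\le T}\Big|\sum_{s=1}^t(\varepsilon_s-\varepsilon_s^G)\Big|=O_p(T^{1/12}).$$
*The statistics $S^G_{N,i}$ computed from $m(t/T)+\varepsilon^G_t$ then satisfy $\max_{N,i}\sqrt N\,|S_{N,i}-S^G_{N,i}|=O_p(T^{1/12})$.*

*Proof.* By Sakhanenko (1985), independent centred variables $\eta_1,\dots,\eta_T$ can be coupled with independent centred normal variables $\eta^G_t$ of the same variances so that, for given $q>2$,
$$E\max_{t\le T}\Big|\sum_{s\le t}(\eta_s-\eta_s^G)\Big|^q\le C_q\sum_{t\le T}E|\eta_t|^q.$$
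Apply this with $q=12$, independently on consecutive blocks of $T$ integers. Any $T$ consecutive indices meet at most two blocks. Hence $E\max_{t\le T}|\sum_{s=1}^t(\eta_{s-j}-\eta^G_{s-j})|\le CT^{1/12}$ for every $j$. Multiply by $|c_j|$ and sum. The second assertion follows by summation by parts, because $w$, extended by zero, has total variation $O(N^{-1/2})$. ∎

**Lemma S.2.** *For each sufficiently large window size $N$, the following hold with constants independent of $N$.*

*(a) The variances of $S_i^G$ and of $(S_i^G-S_j^G)/\sqrt2$, $i\ne j$, equal $\sigma^2+O(N^{-\tau})$.*

*(b) The covariance matrix of $(S_i^G)_i$ has bounded absolute row sums.*

*(c) $\operatorname{Var}\sum_if_i(S_i^G)\le C\sum_iEf_i(S_i^G)^2$ for measurable $f_i$, and $\operatorname{Var}f(S^G)\le CE\|\nabla f(S^G)\|^2$ for polynomials $f$.*

*Proof.* The autocovariances satisfy $\sum_j(1+|j|)^\tau|\gamma(j)|\le A^2$. For a finitely supported unit vector $x$,
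$$\operatorname{Var}\sum_tx_t\varepsilon^G_t=\sigma^2-\frac12\sum_j\gamma(j)\|x-x_{\cdot+j}\|^2.$$
Both weight vectors in (a) have supremum norm and total variation $O(N^{-1/2})$. So $\|x-x_{\cdot+j}\|^2\le C\min(1,|j|/N)\le C(|j|/N)^\tau$, which proves (a). The row sums are at most $\|w\|_1\|w\|_\infty\sum_j|\gamma(j)|\le C$, which proves (b).

By Gebelein's inequality, functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. With (a) and (b), this gives the first bound in (c). The second is the Gaussian Poincaré inequality combined with (b). ∎

### Auxiliary results for the lower bounds

We construct trends as sequences $(y_t)_{t\le T}$. Extend such a sequence to $[0,1]$ by the profile $3v^2-2v^3$ between neighbouring design points, and by a constant on $[0,1/T]$. The extension is continuously differentiable and monotone between design points. Its slope is at most $\frac32T\max_t|\Delta y_t|$.

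**Lemma S.3.** *Let $\xi$ be a centred stationary Gaussian process with continuous positive spectrum $F_\xi$. Let $e_1,\dots,e_n\in\mathbb R^T$, with $\hat e_i(\lambda)=\sum_te_i(t)e^{\mathrm it\lambda}$, satisfy*
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_i\beta_i\hat e_i(\lambda)|^2}{F_\xi(\lambda)}\,d\lambda\le\|\beta\|^2\quad\text{for all }\beta\in\mathbb R^n.$$
*Then $(\xi_t)_{t\le T}$ has the law of $\sum_iZ_ie_i+\xi'$, where $\xi'$ is centred Gaussian and independent of the $Z_i$.*

*Proof.* Let $\Gamma$ be the covariance matrix. Parseval's identity gives
$$x^\top\Gamma^{-1}x=\sup_y\,(2x^\top y-y^\top\Gamma y)\le\frac1{2\pi}\int|\hat x|^2/F_\xi.$$
So the matrix with columns $\Gamma^{-1/2}e_i$ has norm at most one, and $\Gamma-\sum_ie_ie_i^\top$ is positive semidefinite. ∎

The next lemma reduces arbitrary claimed intervals to fixed locations.

**Lemma S.4.** *Let $U_1,\dots,U_L$ be disjoint closed subintervals of $[0,1]$ of positive length. Attach to $U_l$ a length $\ell_l=\beta_l\ell_T$, with $\beta_l>0$ fixed and $\ell_T\to0$. Fix $c\in(0,1)$ and $\zeta\in(0,1/3)$. Call $u\in U_l$ covered if it lies in a claimed interval of length at most $\ell_l$. Let $E_T$ be the event that the covered points have measure at least $c$.*

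*Then there are $c'>0$ and non-random points $u_1,\dots,u_n$, with $n\asymp1/\ell_T$, such that the following hold. Here $\ell(i)$ is the length attached to the interval $U_l$ containing $u_i$.*

*(i) The intervals $[u_i\pm2\ell(i)]$ lie in their respective $U_l$ and have disjoint interiors.*

*(ii) Call $[u_i\pm(1+\zeta)\ell(i)/2]$ the $i$-th core, and say that it is hit if it contains a claimed interval. Then $P(E_T)\le P(\text{at least }c'n\text{ cores are hit})+o(1)$.*

*Proof.* Cut $U_l$ into boxes of length $\Lambda\ell_l$, where $\Lambda=24/c$, and discard the remainder. Let $n$ be the total number of boxes. The remainders and the points within $3\ell_l$ of a box end have measure at most $c/4+o(1)$. On $E_T$, a fixed positive fraction of the boxes therefore contain a covered point at distance at least $3\ell_l$ from both ends.

In each box, draw $u_i$ uniformly from the points at distance at least $2\ell_l$ from both ends, independently of everything else. In a box of the kind just described, the core is hit if $u_i$ is within $\zeta\ell_l/2$ of the midpoint of the covering interval. This has probability at least $\zeta/\Lambda$. The law of large numbers, applied conditionally on $\Pi_T$, gives (ii) for the random points. By Fubini's theorem, (ii) holds for some non-random choice. ∎

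**Lemma S.5.** *Let $n\to\infty$ and $0\le\rho\le1$. Under $P$, let $X_1,\dots,X_n$ be i.i.d. $N(0,1+\rho)$. Under $P'$, let $X_i=\theta_i+Z_i$, where the $\theta_i$ are i.i.d. with law $\pi$ and independent of the $Z_i$. Suppose that $\pi$ has mass $p$ at each of $\pm D$, and that $\pi-N(0,\rho)$ has compact support and moments $\Delta_j$. Assume*
$$n\sum_j\frac{\Delta_j^2}{j!}\to0,\qquad\frac{np}k\,e^{-(C+D)^2/2}\to\infty\quad\text{for every fixed }C>0. \tag{S.1}$$
*Let $s\in\{-1,0,1\}^n$ be a function of $X$ and of an independent random element with the same law under $P$ and $P'$. Then, for every $c'>0$,*
$$P(\#\{i:s_i\ne0\}\ge c'n)\le P'(\#\{i:s_i\ne0,\ \theta_i=-s_iD\}\ge k)+o(1).$$

*Proof.* The two densities of $X_1$ differ by $\varphi\sum_j\Delta_j\mathrm{He}_j/j!$, where the $\mathrm{He}_j$ are the monic Hermite polynomials. The density under $P$ is at least $\varphi/\sqrt2$. So the $\chi^2$-divergence is at most $\sqrt2\sum_j\Delta_j^2/j!$. By (S.1), the total variation distance between the two laws of $X$ tends to zero.

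Choose $C$ such that, with probability tending to one, at most $c'n/2$ indices have $|X_i|>C$. Under $P'$ and given $X$ and $s$, the $\theta_i$ are independent. The marginal density of $X_i$ is at most $\varphi(0)$. Hence each of $\pm D$ has posterior probability at least $pe^{-(C+D)^2/2}$ when $|X_i|\le C$.

Suppose that $c'n$ of the $s_i$ are non-zero and that at most $c'n/2$ indices have $|X_i|>C$. Then the count on the right conditionally dominates a binomial variable whose mean, divided by $k$, tends to infinity. It is therefore at least $k$ with conditional probability tending to one. ∎

The last lemma moves variance from the errors into the trend.

**Lemma S.6.** *Let $\tau\le1/3$, and let $\varepsilon$ be regular with spectrum $F$. Fix $r'\in[r,1)$ and $\delta>0$. Put $\rho=T^{-r'-\delta}$ and $b=T^{(2-r')/3}$. Let $\xi$ be centred stationary Gaussian with spectrum*
$$F_\xi(\lambda)=\frac\rho{|b-(b-1)e^{\mathrm i\lambda}|^4}=\frac\rho{\{1+b(b-1)|1-e^{\mathrm i\lambda}|^2\}^2}.$$
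*Then $\operatorname{Var}(\Delta\xi_t)\le CT^{-2-\delta}$. Moreover, for large $T$, $F-F_\xi$ is at least $\frac12\min F$ and is the spectrum of a Gaussian process $\varepsilon^{(1)}\in\mathcal E_\tau$.*

*Proof.* Integration gives $\operatorname{Var}(\Delta\xi_t)\le C\rho b^{-3}=CT^{-2-\delta}$. Also $F_\xi\le\rho\to0$.

Identify functions with their Fourier coefficients, so that $\|\cdot\|_\tau$ is a Banach algebra norm. The function $F_\xi/\rho$ is the characteristic function of $G_1+G_2-G_3-G_4$, where the $G_i$ are independent geometric variables with mean $b-1$. By Jensen's inequality and $r'\ge2\tau/(3+\tau)$,
$$\|F_\xi\|_\tau\le\rho(1+4b)^\tau=O(T^{-\delta}).$$
Wiener's lemma for polynomial weights gives $\|1/F\|_\tau<\infty$, since $F$ has no zeros. The binomial series then shows that $\|(1-F_\xi/F)^{1/2}-1\|_\tau\to0$. Multiply the transfer function of $\varepsilon$ by this real, even square root. The resulting filter has spectrum $F-F_\xi$. It satisfies (A2) for large $T$, because the inequalities are strict for $\varepsilon$. ∎

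### Proof of Theorem 3.1(a)

*Step 1: the function $g$.* A change of variables gives
$$E\big[\psi(\nu+Z+b)e^{-b(\nu+Z)-b^2/2}\big]=e^{-b\nu}E\psi(\nu+Z).$$
By the binomial theorem,
$$G(\nu):=Eg(\nu+Z)=(1-e^{1-\nu/d})^{2K}\,E\psi(\nu+Z)\ge0. \tag{S.2}$$

The function $g$ vanishes on $[-z+1,\infty)$. Put $\vartheta=\delta/50$. Each shift $b=j/d$ is at most $3\vartheta z$. On the support of its term, the exponent is at most $b(z+1+b)\le6\vartheta z^2$. The absolute coefficients sum to $(1+e)^{2K}\le e^{3\vartheta z^2}$. Hence $\sup|g|$ and the Lipschitz constant of $g$ are at most $e^{10\vartheta z^2}=W$.

If $\nu\le1$, the first factor in (S.2) is at least one, and $|y-\nu|\le z+3-\nu$ on the support of $\psi$. So $G(\nu)\ge\varphi(z+3-\nu)$, and
$$P(\nu+Z>(1+\delta)z+3)\le\varphi(z+3-\nu+\delta z)\le W^{-5}G(\nu)\qquad(\nu\le1). \tag{S.3}$$

*Step 2: reduction to Gaussian statistics.* By Proposition 4.1(a), with probability tending to one, $\tilde\sigma$ is one of at most three non-random values in $[\sigma(1+\iota)^{-5/2},\sigma(1+\iota)^{-1/2}]$. By a union bound, we may treat $\tilde\sigma$ as one such value.

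There are at most $\log^2T$ groups, each with at most $T^{1/3}$ windows. In a group, put $X_i^G=sS_i^G/\tilde\sigma$ and $\nu_i=s\mu_i/\tilde\sigma$. By Lemma S.2(a), $X_i^G\sim N(\nu_i,1+y)$ with $0\le y\le6\iota$. So $X_i^G$ has the law of $\nu_i'+Z$, where $\nu_i'=\nu_i+\sqrt yZ'$. The probability that $|\nu_i'-\nu_i|>1$ decays faster than any power of $T$. By (S.2), $Eg(X_i^G)=EG(\nu_i')\ge0$.

By Lemma S.1, we may work on the event that $|X_i-X_i^G|\le T^{-1/6}$ in all groups. Only indices with $X_i\le-z+2$ then contribute to $\sum g(X_i)$ or $\sum g(X_i^G)$. So the first condition in (3.3) implies
$$\#\{i:X_i^G\le-z+1\}\le k^2,\qquad\Big|\sum_ig(X_i)-\sum_ig(X_i^G)\Big|\le Wk^2T^{-1/6}\le Wk. \tag{S.4}$$

*Step 3: validity.* For a group, let $\Lambda_1=\sum_iP(X_i^G\le-z+1)$ and $\Lambda_2=\sum_iEg(X_i^G)$. By Lemma S.2(c), the count in (S.4) has variance at most $C\Lambda_1$, and $\sum g(X_i^G)$ has variance at most $CW^2\Lambda_1$. There are three cases.

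1. If $\Lambda_1>Wk^2$, passing forces the count to be at most half its mean. By Chebyshev's inequality, this has probability at most $C/W$.
2. If $\Lambda_1\le Wk^2$ and $\Lambda_2>4W^2k$, passing forces $\sum g(X_i^G)\le2W^2k$. This has probability at most $CW^3k^2/(W^2k)^2=C/W$.
3. If $\Lambda_2\le4W^2k$, note that a false claim requires $\nu_i\le0$ and $X_i^G>(1+\delta)z+3$. By (S.3) and $G\ge0$, the expected number of such indices is at most $W^{-5}\Lambda_2+T^{-1}\le4kW^{-3}+T^{-1}$.

Since $W$ is a positive power of $T$, a sum over groups and Markov's inequality give $P(V_T\ge k)\to0$.

*Step 4: resolution.* Fix $m\in C^1[0,1]$ and $\beta>0$. Consider the stretches that meet $\{|m'|\ge\beta\}$. By uniform continuity, $m'$ has a constant sign $s$ on each of them and varies by a factor $1+o(1)$, uniformly over these stretches.

Take the smallest grid size $N$ with $\omega_N\min|m'|/(T\sigma)\ge d$, where the minimum is over the stretch. Then $N\asymp T^{2/3}\log^{1/3}T$, which is in the permitted range. Since $\ell_\kappa(u)^3=12\sigma^2z^2/(Tm'(u)^2)$, we have
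$$d\le\nu_i\le(1+2\zeta)d,\qquad N/T\le(1+4\delta)\ell_\kappa(u)$$
for all windows of this group and all $u$ in the stretch.

The expected number of indices with $X_i^G\le-z+3$ is at most
$$T^{1/3}\exp\Big\{-\frac{(z+d-3)^2}{2(1+y)}\Big\}\le T^{1/3}e^{-2z^2-\delta z^2}\le k^2W^{-5}.$$
So the first condition in (3.3) fails with probability at most $W^{-5}$, and $\Lambda_1\le k^2$. If $|\nu_i'-\nu_i|\le1$, then (S.2) gives $G(\nu_i')\le(3\zeta)^{2K}\le1/T$. Since $G\le W$ everywhere, $\Lambda_2\le1$. By (S.4) and Chebyshev's inequality, the second condition fails with probability $O(W^{-2})$.

Thus all these groups pass with probability tending to one. Each of their windows has $X_i>(1+2\delta)z$ with probability tending to one, uniformly, because $\nu_i\ge(1+3\delta)z$. The windows fill all but a vanishing fraction of each stretch. So the uncovered part of $\{|m'|\ge\beta\}$ has measure $o_p(1)$. Let $\beta\downarrow0$. ∎

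### Proof of Theorem 3.1(b)

Assume $\mathcal R\ne\emptyset$ and fix $c\in(0,|\mathcal R|)$. Put $z^2=(\frac16-\kappa)\log T$ and $D^2=(1-\delta)z^2$. Choose $\zeta\in(0,1/3)$ with $(1+\zeta)^3(1+3\zeta)^3(1-\delta)^2<1$.

Take finitely many disjoint closed intervals $U_l\subset\mathcal R$ that leave out measure at most $c/2$ and satisfy $b_l\le|m'|\le(1+\zeta)b_l$ on $U_l$, for some $b_l>0$. Apply Lemma S.4 with $c/2$ and
$$\ell_l=(1-\delta)\{12\sigma^2z^2/(Tb_l^2)\}^{1/3}.$$
This length is at least $(1-\delta)\ell_\kappa$ on $U_l$, and $n=T^{1/3+o(1)}$. It suffices to show that $c'n$ cores are hit with probability at most $\alpha+o(1)$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to one for $|y|\le(1+2\zeta)/2$ and zero for $|y|\ge(1+3\zeta)/2$. Define
$$e_i(t)=D^{-1}\{m(t/T)-m(u_i)\}\,\chi\Big(\frac{t/T-u_i}{\ell(i)}\Big).$$
These vectors have separated supports. They satisfy $\|\Delta e_i\|=o(1)$ and
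$$\|e_i\|^2\le(1+o(1))(1+\zeta)^2(1+3\zeta)^3(1-\delta)^2\sigma^2.$$
Since $F$ is continuous and positive, $1/F(\lambda)\le(1+\zeta)/\sigma^2+C|1-e^{\mathrm i\lambda}|^2$. So Lemma S.3 applies, and in law
$$Y=m+\varepsilon'+\sum_iX_ie_i,$$
with the $X_i$ i.i.d. $N(0,1)$ and independent of $\varepsilon'$.

Use Lemma S.5 with $\rho=0$ and
$$\pi=(1-2p)\delta_0+p\delta_D+p\delta_{-D},\qquad p=T^{-1/6}e^{-z^2/2},$$
where $\delta_y$ is the point mass at $y$. The conditions (S.1) hold because
$$n\sum_j\frac{\Delta_j^2}{j!}\le4np^2e^{D^2}=T^{o(1)}e^{-\delta z^2},\qquad\frac{np}k\,e^{-(C+D)^2/2}=T^{o(1)}e^{\delta z^2/2}.$$
Let $s_i=1$ if core $i$ is hit, and $s_i=0$ otherwise.

Under $P'$ and given $\theta$, the data have the original error law and the trend $m+\sum_i\theta_ie_i$. This trend has increments $O(1/T)$, so its extension lies in $\mathcal M_T$. It is constant on core $i$ when $\theta_i=-D$, and every claim inside that core is then false. By Lemma S.5 and (2.1),
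$$P(\text{at least }c'n\text{ cores are hit})\le P'(V_T\ge k)+o(1)\le\alpha+o(1).\qquad∎$$

### Proof of Theorem 3.2(a)

If $a<\kappa$, claim both signs on each of $\lceil T^a\rceil$ equal intervals. This makes fewer than $k$ claims. If $\kappa=1/6$, then $a<1/3$, and Rule A with budget exponent $0$ suffices.

In the remaining cases, (3.5) allows us to increase $a$ so that $\max\{1/3,\kappa\}<a<a^*<(1+r)/3\le2/5$. Put $x=3a-1$. By (3.4), some $J\ge1$ satisfies
$$\kappa>Jx+\max\{a-Jr,\ a/2\}.$$
Use Rule B with these values of $a$ and $J$. Since $n\asymp T^a$ and $d^2=T^{-x}$, there is $\delta>0$ with
$$\sqrt n+n(T^{-r}\log^2T)^J=O(kd^{2J}T^{-\delta}). \tag{S.5}$$

*Step 1: the statistic $Q$.* Let $\bar\mu_i$ be the average of the $\mu_j$ over the group containing $i$. By Jensen's inequality,
$$\Theta:=\frac1M\sum_{\text{groups}}\sum_{i\ne j}\Big(\frac{\mu_i-\mu_j}{\sqrt2}\Big)^{2J}\ge2^{-J}\sum_{i\le M^2}(\mu_i-\bar\mu_i)^{2J}. \tag{S.6}$$
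Let $Q^G$ be $Q$ computed from the $S_i^G$. By (3.2), $|\mu_i|\le d\log T\le1$, so $\max_i|S_i^G|\le\log T$ with probability tending to one. Since $N\ge T^{3/5}$, Lemma S.1 gives $\max_i|S_i-S_i^G|=O_p(T^{-13/60})$. As $n=O(T^{2/5})$, it follows that $Q(v)-Q^G(v)=o_p(\sqrt n)$, uniformly for bounded $v$.

The function $Q^G$ is a polynomial in $v$. Each coefficient is a polynomial in the $S_i^G$ whose partial derivatives have bounded second moments. By Lemma S.2(c), it has variance $O(n)$. Hence $Q^G(v)-EQ^G(v)=O_p(\sqrt n)$, again uniformly for bounded $v$.

If $U\sim N(\nu,v')$, the generating function of the Hermite polynomials gives $EH(U;v)=H(\nu;v-v')$. By Young's inequality,
$$|H(\nu;y)-\nu^{2J}|\le\tfrac12\nu^{2J}+C|y|^J.$$
Since $N\ge B$, we have $N^{-\tau}=O(T^{-r})$. Lemma S.2(a) therefore yields
$$|EQ^G(v)-\Theta|\le\tfrac12\Theta+Cn\big(|v-\sigma^2|+T^{-r}\big)^J.$$
All these bounds are uniform in $v$, so we may insert $v=\hat\sigma^2$. Proposition 4.1(a) and (S.5) give
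$$|Q(\hat\sigma^2)-\Theta|\le\tfrac12\Theta+O_p(kd^{2J}T^{-\delta}). \tag{S.7}$$

*Step 2: validity.* By Lemmas S.1 and S.2(b), the group averages satisfy
$$\max|\bar S-\bar\mu|=O_p\big(T^{-a/4}\sqrt{\log T}+T^{-13/60}\big)=o_p(d/\log T), \tag{S.8}$$
because $x/2<a/4<1/10$. So, with probability tending to one, every group claimed with sign $s$ has $s\bar\mu\ge d/\log T$. A false claim in such a group has $s\mu_i\le0$, and hence $|\mu_i-\bar\mu_i|\ge d/\log T$.

If any claim is made, then $Q(\hat\sigma^2)\le k(d/\log^2T)^{2J}$. By (S.6) and (S.7),
$$V_T\le2^J\Big(\frac{\log T}d\Big)^{2J}\Theta\le\frac{Ck}{\log^{2J}T}+o_p(k)=o_p(k).$$
This proves strong validity.

*Step 3: resolution.* Each group spans a length $O(n^{-1/2})$. If $m'$ is $\frac12$-Hölder, (3.2) gives $|\mu_i-\mu_j|\le Cdn^{-1/4}$ within groups. So $\Theta\le C\sqrt n$. By (S.5) and (S.7), the check on $Q$ is passed with probability tending to one.

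Fix $\beta>0$. By (3.2) and (S.8), with probability tending to one, every group meeting $\{|m'|\ge\beta\}$ is claimed with the correct sign. The windows have length at most $T^{-a}$ and fill $[0,1]$ up to measure $o(1)$. Let $\beta\downarrow0$. ∎

### Proof of Theorem 3.2(b)

*Step 1: the parameters.* We may assume $a<1$. Put
$$x=3a-1>0,\qquad r'=\max\{r,x\},\qquad J=\lceil a/(2r')\rceil.$$
We claim that
$$\kappa<Jx+a/2\qquad\text{and}\qquad\kappa<a-(J-1)(r'-x). \tag{S.9}$$
The assumption $a>a^*$ means that $\kappa<jx+\max\{a-jr,a/2\}$ for every integer $j\ge0$. If $r'=r$, take $j=J$ and $j=J-1$. If $r'=x$, both inequalities follow from $\kappa<a$ and $Jx\ge a/2$.

If $J\ge2$, then $r'<a/2$. This forces $a<2/5$ and $r\le r'<1/5$, so $\tau<1/3$. In this case take $\rho$, $b$, $\xi$ and $\varepsilon^{(1)}$ from Lemma S.6, with a small $\delta>0$ to be fixed below. If $J=1$, put $\rho=0$, $\xi=0$ and $\varepsilon^{(1)}=\varepsilon$. In both cases $\varepsilon$ has the law of the independent sum $\varepsilon^{(1)}+\xi$.

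*Step 2: reduction to a Gaussian sequence.* Apply Lemma S.4 with $U_1=[0,1]$, $\ell_1=T^{-a}$ and $\zeta=1/4$, so that $n\asymp T^a$. As before, it suffices to bound the probability that $c'n$ cores are hit.

Put $N=T^{1-a}$. With $\chi$ as in the proof of Theorem 3.1(b), define
$$e_i(t)=c_0N^{-3/2}(t-Tu_i)\,\chi\Big(\frac{t-Tu_i}N\Big).$$
The supports are separated, and $\|e_i\|^2+N^4\|\Delta^2e_i\|^2\le Cc_0^2$. The spectrum of $\varepsilon^{(1)}$ is bounded away from zero. If $J\ge2$, then $r'\ge x$ gives $b\le N$, and so
$$\rho/F_\xi(\lambda)\le2(1+N^4|1-e^{\mathrm i\lambda}|^4).$$
For a small constant $c_0>0$, Lemma S.3 therefore applies to $\varepsilon^{(1)}$ with the vectors $e_i$ and, if $J\ge2$, to $\xi$ with the vectors $\sqrt\rho\,e_i$. Consequently, in law,
$$Y=m+\varepsilon'+\xi'+\sum_iX_ie_i, \tag{S.10}$$
where $\varepsilon'$, $\xi'$ and $X$ are independent and the $X_i$ are i.i.d. $N(0,1+\rho)$. Moreover, $\varepsilon'+\sum_iZ_ie_i$ has the law of $\varepsilon^{(1)}$.

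The covariance of $\xi'$ is dominated by that of $\xi$. By Lemma S.6 and a union bound, $\max_t|\Delta\xi'_t|\le1/T$ with probability tending to one.

*Step 3: the prior.* Define $D$ by $c_0DN^{-3/2}=(1+\sup|m'|)/T$, so that $D^2\asymp T^{-x}\to0$. Let $p=T^{\kappa-a+\delta}$. By (S.9), we can fix $\delta>0$ so small that
$$np^2D^{4J}\to0,\qquad p\,T^{(J-1)(r'+\delta-x)}\to0. \tag{S.11}$$

If $J=1$, let $\pi=(1-2p)\delta_0+p\delta_D+p\delta_{-D}$.

If $J\ge2$, then $D^2/\rho\asymp T^{r'+\delta-x}$ grows at least like $T^\delta$. Let $f$ vanish outside $[-1,1]$, and on $[-1,1]$ let it be the even polynomial of degree at most $2J-2$ with
$$\int f(y)y^j\varphi(y)\,dy=-2p\,(D/\sqrt\rho)^j,\qquad j=0,2,\dots,2J-2.$$
The matrix of this linear system is a fixed invertible Gram matrix. Hence $\sup|f|\le Cp(D^2/\rho)^{J-1}$, which tends to zero by (S.11). So
$$\pi(d\theta)=\{1+f(\theta/\sqrt\rho)\}\,N(0,\rho)(d\theta)+p\,\delta_D(d\theta)+p\,\delta_{-D}(d\theta)$$
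is a probability measure. By construction and symmetry, $\Delta_j=0$ for $j<2J$. For $j\ge2J$,
$$|\Delta_j|\le2pD^j+Cp(D^2/\rho)^{J-1}\rho^{j/2}\le CpD^j.$$

In both cases, $n\sum_j\Delta_j^2/j!\le Cnp^2D^{4J}\to0$ and $np/k\asymp T^\delta$. Thus (S.1) holds. A Gaussian tail bound also shows that $\max_i|\theta_i|\le D$ with probability tending to one.

*Step 4: conclusion.* If core $i$ is hit, let $s_i$ be the sign of a claim inside it, choosing $+1$ if both signs occur. Otherwise let $s_i=0$.

Under $P'$ and given $(\theta,\xi')$, the data (S.10) have errors $\varepsilon^{(1)}\in\mathcal E_\tau$ and the trend
$$m+\xi'+\sum_i\theta_ie_i.$$
Suppose that $\max_t|\Delta\xi'_t|\le1/T$ and $\max_i|\theta_i|\le D$. Then this trend has increments $O(1/T)$, so its extension lies in $\mathcal M_T$.

On core $i$ and at the adjacent design points, $\Delta e_i=c_0N^{-3/2}$. If $s_i\ne0$ and $\theta_i=-s_iD$, the choice of $D$ makes $s_i$ times each increment of the trend non-positive there. The claim with sign $s_i$ in that core is then false. Lemma S.5 and (2.1) give
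$$P(\text{at least }c'n\text{ cores are hit})\le P'(V_T\ge k)+o(1)\le\alpha+o(1).\qquad∎$$

### Proof of Proposition 3.3

Fix $u\in\mathcal R\cap(0,1)$. Consider the intervals in the grid of KV that contain $u$ and have length
$$\ell\le(1-\delta)\{8\sigma^2\log T/(Tm'(u)^2)\}^{1/3}.$$
Their test flags such an interval only if the absolute value of its kernel average exceeds $\hat\sigma\{q_T(\alpha)+\sqrt{2\log(1/\ell)}\}$, where $\hat\sigma$ and $q_T(\alpha)$ are their variance estimate and critical value. The bandwidth of size at least $h_0$ ensures $q_T(\alpha)\ge-C$. So the threshold is at least $(1-o_p(1))\sigma\sqrt{(2/3)\log T}$.

The weights have sum zero and norm one. Centring $m$ at the midpoint of the interval and using the Cauchy–Schwarz inequality bounds the absolute mean of the kernel average by
$$(1+o(1))|m'(u)|\sqrt{T\ell^3/12}\le(1+o(1))(1-\delta)^{3/2}\sigma\sqrt{(2/3)\log T}.$$

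The weights have total variation $O((T\ell)^{-1/2})$. By summation by parts, the random part is at most $C(T\ell)^{-1/2}$ times the largest absolute sum of errors from $\lfloor Tu\rfloor$ to a time within distance $T\ell+2$. The coupling of Berkes et al. (2014) replaces these sums by Brownian increments with error $o_p(T^{1/q})$. This is negligible by condition (C6) of KV. The law of the iterated logarithm then bounds the random part by $O_p(\sqrt{\log\log T})$, simultaneously for all these intervals.

Hence $u$ is covered with probability tending to zero. Fubini's theorem and dominated convergence complete the proof. ∎

## S.2 Proofs of the results from Section 4

### Proof of Proposition 4.1

(a) We may assume $\tau\le1/3$. Let $\hat\sigma_G^2$ be the estimator computed from the $S^G_{B,i}$. By (3.2), $\mu_{B,i}^2\le B^3T^{-2}\log^2T\le T^{-r}\log^2T$. Also $B^{-\tau}=O(T^{-r})$. Lemma S.2 gives
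$$E\hat\sigma_G^2=\sigma^2+O(T^{-r}\log^2T),\qquad\operatorname{Var}\hat\sigma_G^2=O(B/T)=O(T^{-(1+r)/3}).$$
Since $r\le1/5$, the variance is $O(T^{-2r})$. Finally, $B\ge\lfloor T^{3/5}\rfloor$, so Lemma S.1 gives
$$|\hat\sigma-\hat\sigma_G|\le\max_i|S_{B,i}-S^G_{B,i}|=O_p(T^{-13/60})=o_p(T^{-r}).$$

(b) Apply Lemma S.6 to standard Gaussian white noise, with $r'=r$ and $0<\delta<r_1-r$. Data with zero trend and white noise errors have the same law as data with the random trend $\xi$ and independent errors $\varepsilon^{(1)}$. The extension of $\xi$ lies in $\mathcal M_T$ with probability tending to one. The two long-run variances differ by $F_\xi(0)=T^{-r-\delta}$, so no estimator can be within $O_p(T^{-r_1})$ of both. ∎
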